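# Synthesis of Constant-Gain Interval Observers for Exponentially Detectable Lipschitz Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval observers are commonly assembled from constant gain matrices and copies of the plant nonlinearity. This structure is shown to be complete once the copies may be nested and finite memory is allowed. The plants are globally Lipschitz discrete-time systems with a full-rank linear output and a bounded disturbance in every state equation. One explicit set of gains, chosen before the nonlinearity, encloses the state for every nonlinearity with a given Lipschitz bound. It is exponentially input-to-state stable for all of those that are exponentially detectable with given constants, and no estimator has this stability without exponential detectability. With enough memory, the ultimate width of each coordinate is at most the best that any estimator using the same data can guarantee, for that nonlinearity, at $1+\epsilon$ times the noise level. The memory needed is independent of the nonlinearity if the known input is unrestricted. The number of copies is finite but very large. A two-state example shows that no fixed depth of nesting suffices.

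## I. Introduction

Many nonlinear observers consist of a linear system with constant gains connected to copies of the plant nonlinearity. The gains are computed from bounds on the nonlinearity, so one design serves a whole class of plants [2]–[4]. Injecting the output into the argument of a copy enlarges the class that can be treated [2], [3].

An interval observer (IO) must also keep the state between two bounds at all times [5]. Tahir and Açıkmeşe [1] introduced the synthesis of injection gains for IOs of nonlinear discrete-time systems (NDTs) with bounded Jacobians. They use two copies of the nonlinearity and a semidefinite program, after a change of coordinates if necessary. Their conditions are only sufficient. Khajenejad, Pati and Yong [6] add further gains and optimize a linear comparison system. Xu et al. [7] tighten a Luenberger design with zonotopes. These methods also rely on inequalities that can be infeasible. When such a design fails, or gives a wide interval, it is unclear whether the plant or the constant-gain structure is responsible.

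More is known outside this structure. Incremental detectability is necessary for robust estimation, and it is sufficient if an optimization problem is solved online [8], [9]. Other methods use a nonlinear transformation made for the plant [10], online subdivision of boxes [11], or a neural decoder adapted to the plant [12]. All of them need nonlinear operations besides evaluating the model.

This paper shows that, for globally Lipschitz NDTs, repeated linear injection can replace those operations. Two observations are used. First, the width of the interval is a *linear* function of the state of an IO. Constant gains can therefore probe the nonlinearity at the scale of the current uncertainty. Second, if the nonlinearity is curved at that scale, its curvature can be used to square and compare numbers. If it is nearly affine, a linear estimator is nearly optimal. One fixed set of gains can cover both cases and the transition between them.

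Obtaining squares from a nonaffine function by smoothing and differencing is an idea from neural network approximation [13], [14]. There the weights depend on the activation function. Here they may not, and the function may even be affine. The linear case uses Smolyak's lemma [15]. No earlier converse theorem for this observer structure is known to the author.

The results concern globally Lipschitz NDTs with a full-rank linear output and a disturbance box with nonempty interior:

1. If any estimator is exponentially input-to-state stable (ISS), then so is a constant-gain IO with finite memory, with arbitrarily little loss of rate. Its gains depend on the nonlinearity only through Lipschitz and detectability constants.
2. With enough memory, its ultimate width is no larger than that of exact set-membership estimation at $1+\epsilon$ times the noise level.
3. For a class given by Jacobian bounds, with unrestricted known input, one such IO serves the whole class exactly when the associated linear time-varying systems are uniformly detectable.
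4. Nesting cannot be replaced by linear coordinate changes, extra states or parallel copies, if the gains are to be independent of the nonlinearity.

Section II states the assumptions and objectives, and §III defines the IOs. Section IV constructs the gains on one time window, and §V proves the main theorem. Section VI treats an example.

### A. Notation

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Absolute values, inequalities and suprema of vectors and matrices are taken entrywise. The vector of ones is $\mathbf 1$, and $\iota_j$ is the $j$th unit vector. The width of an interval estimate is $W[k]=\overline x[k]-\underline x[k]$, and its midpoint is $\hat x[k]$.

## II. Preliminaries

### A. System Description

The plant has state $x\in\mathbb R^n$ and output $y\in\mathbb R^m$:

$$
x[k+1]=f(x[k])+u[k]+w[k],\qquad y[k]=Cx[k]+v[k],\tag{1}
$$

where $f(x)=Ax+p(x)$. The input $u[k]$ is known and ranges over a nonempty set $\mathcal U\subseteq\mathbb R^n$.

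**Assumption 1.** The map $f$ is $\ell$-Lipschitz on $\mathbb R^n$ for a known $\ell\ge1$. The matrix $C$ has a right inverse $C^\dagger$.

**Assumption 2.** The noises satisfy $|w[k]|\le\sigma\overline w$ and $|v[k]|\le\sigma\overline v$. The level $\sigma\ge0$ and the vectors $0<\overline w\le\mathbf 1$ and $0\le\overline v\le\mathbf 1$ are known.

Write $\omega=\min_i\overline w_i$. Jacobian bounds on $p$ supply a value of $\ell$. The setting of [1] has $\overline v=0$, and $\mathcal U$ is a single point, the center of the disturbance box.

### B. Interval Observer Objectives

An *estimator* is any rule that computes $\underline x[k],\overline x[k]$ from the initial interval, $\sigma$ and $(u[j],y[j])_{j<k}$, and that meets the first objective below. It may depend on $p$ in any way and use unlimited memory.

1. **Positivity.** If the initial interval contains $x[0]$, then $\overline x[k]-x[k]\ge0$ and $x[k]-\underline x[k]\ge0$ for all $k$.
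2. **Exponential ISS.** There are $\kappa\ge1$ and $\mu\in(0,1)$ such that, at every level $\sigma$ and along every solution,
$$
\|W[k]\|\le\kappa\big(\mu^k\|W[0]\|+\sigma\big).\tag{2}
$$
Such an estimator is called *stable*.
3. **Tightness.** The ultimate width
$$
b(\sigma)=\sup_{\rho>0}\ \limsup_{k\to\infty}\ \sup W[k]
$$
should be small. The inner supremum is over all initial intervals with $\|W[0]\|\le\rho$ and all solutions starting in them.

A *$\sigma$-pair of length $k$* consists of two solutions $x,x'$ of (1) on $0,\dots,k$, with noise level $\sigma$, whose inputs and outputs agree at times $0,\dots,k-1$. Let $d(k,\rho,\sigma)$ be the supremum of $x[k]-x'[k]$ over such pairs with $\|x[0]-x'[0]\|\le\rho$. An estimator must enclose both members of a pair. Hence

$$
b(\sigma)\ge b^\star(\sigma):=\sup_{\rho>0}\ \limsup_{k\to\infty}d(k,\rho,\sigma).\tag{3}
$$

Equality holds for the interval hull of the exact set-membership estimate.

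The NDT is *$(c,\lambda)$-detectable*, with $c\ge1$ and $\lambda\in(0,1)$, if for all $\sigma$ and $k$ every $\sigma$-pair of length $k$ satisfies

$$
\|x[k]-x'[k]\|\le c\lambda^k\|x[0]-x'[0]\|+c\sigma.\tag{4}
$$

It is *exponentially detectable* if this holds for some $(c,\lambda)$. This is a form of exponential incremental input/output-to-state stability [8]. It is necessary for stability: applying (2) to the smallest initial interval containing $x[0]$ and $x'[0]$ gives (4) with $(c,\lambda)=(\kappa,\mu)$.

### C. Useful Lemmas

The first lemma forms products with coefficients that do not depend on the function used.

**Lemma 1.** Let $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz, $a\in\mathbb R$, and $M$ a positive integer. Then

$$
\frac1M\sum_{j=0}^{M^2-1}\Big[\phi\Big(\frac j{M^2}+\frac aM\Big)-\phi\Big(\frac j{M^2}\Big)\Big]
$$

is within $(1+a^2)/M$ of $(\phi(1)-\phi(0))a$. With $\theta_{jl}=(j+l)/M^3$,

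$$
\frac1{M^4}\sum_{j,l=0}^{M^3-1}\Big[\phi\Big(\theta_{jl}+\frac aM\Big)-2\phi(\theta_{jl})+\phi\Big(\theta_{jl}-\frac aM\Big)\Big]
$$

is within $(4+2|a|^3)/M$ of $(\phi(2)-2\phi(1)+\phi(0))a^2$.

*Proof.* Put $\Phi_1(\theta)=\int_0^1\phi(\theta+t)\,dt$ and $\Phi_2(\theta)=\int_0^1\Phi_1(\theta+t)\,dt$. The functions

$$
\Phi_1'(\theta)=\phi(\theta+1)-\phi(\theta),\qquad \Phi_2''(\theta)=\phi(\theta+2)-2\phi(\theta+1)+\phi(\theta)
$$

have Lipschitz constants 2 and 4. By Taylor's formula, $M[\Phi_1(a/M)-\Phi_1(0)]$ is within $a^2/M$ of $\Phi_1'(0)a$. Likewise, $M^2[\Phi_2(a/M)-2\Phi_2(0)+\Phi_2(-a/M)]$ is within $2|a|^3/M$ of $\Phi_2''(0)a^2$. The two sums result from replacing each value of $\Phi_1$ and $\Phi_2$ by a Riemann sum, with errors at most $1/(2M^2)$ and $1/M^3$ respectively. ∎

The second is Smolyak's lemma [15], with a bound on the gain.

**Lemma 2.** Let $S\subset\mathbb R\times\mathbb R^q$ be compact, convex and symmetric about the origin, and let it contain $\{0\}\times[-h,h]^q$ with $h>0$. Put $\beta=\max\{a:(a,0)\in S\}$. There is a row vector $L$ such that $|a-Lr|\le\beta$ on $S$, and $|Lr|\le\beta\|r\|/h$ for all $r$.

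*Proof.* The function $r\mapsto\max\{a:(a,r)\in S\}$ is concave, and $0$ is interior to its domain. A supergradient $L$ at $0$ gives $a\le\beta+Lr$ on $S$. Symmetry gives the lower bound. Taking $a=0$ and $\|r\|=h$ gives the last claim. ∎

When $S$ is a projection of a polytope, $L$ comes from a dual solution of the linear program defining $\beta$.

## III. Proposed Interval Observers

An *injection map* with $N$ copies of $p$ sends a vector $\zeta$ to

$$
\mathcal N_p(\zeta)=L\zeta+\sum_{j=1}^NL_jq_j,\qquad q_j=p\Big(K_j\zeta+\sum_{l<j}K_{jl}q_l\Big),\tag{5}
$$

where the gains $L,L_j,K_j,K_{jl}$ are constant matrices. Its *depth* is the length of the longest chain of copies in which each enters the argument of the next.

A *constant-gain IO with memory $T$* is a recursion

$$
\big(\underline x[k+T],\overline x[k+T]\big)=\mathcal N_p\Big(\underline x[k],\overline x[k],\sigma,(u[j],y[j])_{j=k}^{k+T-1}\Big),\qquad k\ge0.\tag{6}
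$$

Its starting intervals, at times $k+1=1,\dots,T-1$, have the open-loop endpoints

$$
f(\hat x[k])+u[k]\pm\big(\ell\,\mathbf 1^\top W[k]+\sigma\big)\mathbf 1.\tag{7}
$$

These enclose the state by Assumptions 1 and 2. Such an IO performs no comparison, division or multiplication of two signals. The untransformed IO of [1] is a case with $T=1$, $N=2$ and depth one.

**Problem 1.** Without knowing $p$, find gains for (6) that give positivity for every $p$ satisfying Assumption 1, and stability and tightness whenever the NDT is $(c,\lambda)$-detectable.

### A. Rescaling by the Interval Width

Fix $R\ge1$. For the window starting at time $k$, define

$$
s=s[k]=\sigma+\frac{\mathbf 1^\top W[k]}R,\qquad \xi_0=\hat x[k],\qquad \xi_{t+1}=f(\xi_t)+u[k+t].\tag{8}
$$

When $s>0$, put

$$
g_t(z)=\frac{f(\xi_t+sz)-f(\xi_t)}s,\qquad r_t=\frac{y[k+t]-C\xi_t}s,\qquad 0\le t<T.\tag{9}
$$

Then $g=(g_0,\dots,g_{T-1})$ belongs to the set $\mathcal G$ of all $T$-tuples of $\ell$-Lipschitz maps of $\mathbb R^n$ that vanish at the origin.

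A *window network* with input $r$ computes

$$
q_j=g_{t_j}\Big(a_j+K_jr+\sum_{l<j}K_{jl}q_l\Big)
$$

and returns affine functions of $r$ and the $q_j$. Its indices $t_j$, offsets $a_j$ and other coefficients are constants independent of $g$. Its *size* is the number of the $q_j$. Compositions and affine combinations of window networks are window networks.

Given a window network with outputs $\underline\psi,\overline\psi\in\mathbb R^n$, the proposed IO is

$$
\underline x[k+T]=\xi_T+s\underline\psi,\qquad \overline x[k+T]=\xi_T+s\overline\psi.\tag{10}
$$

This has the form (6). Indeed, $s$ is linear in the arguments of (6), $sr_t=y[k+t]-C\xi_t$, and

$$
sq_j=f\Big(\xi_{t_j}+a_js+K_j(sr)+\sum_{l<j}K_{jl}(sq_l)\Big)-f(\xi_{t_j}).\tag{11}
$$

The IO is implemented with the signals $s$, $sr$ and $sq_j$, so no division occurs. It is thus also defined at $s=0$. In that case there is no noise and the state is known, all these signals vanish, and (10) returns the exact state $\xi_T$.

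## IV. Synthesis on a Window

In this section $T$ and $R$ are fixed. All constants, including those in $O(\cdot)$ and in polynomial bounds, depend only on $n,m,\ell,\|C\|,T,R$.

Let $\mathcal D$ be the set of $T$-tuples of $n\times n$ matrices with entries in $[-\ell,\ell]$, viewed as tuples of linear maps. For $g\in\mathcal G\cup\mathcal D$ and $\eta\ge0$, let $\mathcal S(g,\eta)$ be the set of $(e,r)$, with $e=(e_0,\dots,e_T)$, such that

$$
\|e_0\|\le R,\quad |e_{t+1}-g_t(e_t)|\le\overline w+\eta\mathbf 1,\quad |r_t-Ce_t|\le\overline v+\eta\mathbf 1\quad(t<T).
$$

Define

$$
\delta(g,\eta)=\sup\{e_T-e_T':(e,r),(e',r)\in\mathcal S(g,\eta)\text{ for some }r\}.
$$

Moving the two final points apart shows that

$$
\delta(g,\eta)+2\eta'\mathbf 1\le\delta(g,\eta+\eta')\qquad(\eta'\ge0).\tag{12}
$$

For $\eta\le1$ one has $\|e_{t+1}\|\le n\ell\|e_t\|+2$. So there is a constant $B\ge1$ that bounds $\|e\|$ and $\|r\|$ on all the sets $\mathcal S(g,1)$.

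For $h\in(0,1]$, let $\mathcal Z=h\mathbb Z^n\cap[-B,B]^n$. Two quantities are attached to each $g\in\mathcal G$. Its *slope* $\hat D\in\mathcal D$ is given by $\hat D_t\iota_j=g_t(h\iota_j)/h$. Its *curvature* $\nu$ is the mean of the squares of the $Q=Tn|\mathcal Z|^2$ numbers

$$
\Delta_{t,i}(z,z')=\frac{g_{t,i}(z)-2g_{t,i}\big(\frac{z+z'}2\big)+g_{t,i}(z')}{2\ell B}\in[-1,1],\qquad z,z'\in\mathcal Z.\tag{13}
$$

A *weight* is $\nu$ or one of the numbers $(\ell+\hat D_{t,ij})/(2\ell)$. Weights lie in $[0,1]$. They depend on $g$ and so cannot be used as gains, but the next lemma shows that a network can still multiply by them.

**Lemma 3.** Let $\tau,\nu_0\in(0,1]$ and $\Lambda\ge1$. There are window networks with inputs $a,a'\in[-\Lambda,\Lambda]$, of size polynomial in $1/h$, $1/\tau$, $1/\nu_0$ and $\Lambda$, that behave as follows for every $g\in\mathcal G$.

i. For each weight $\gamma$, a *mixing gate* returns $(1-\gamma)a+\gamma a'$ to within $\tau$.

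ii. A *max gate* returns a number of modulus at most $\max(|a|,|a'|)+\tau$. If $\nu\ge\nu_0$, this number is within $\tau$ of $\max(a,a')$. A *min gate* does the same for $\min(a,a')$.

*Proof.* After dividing the inputs and the tolerance by $\Lambda$, assume $\Lambda=1$. Apply Lemma 1 to the 1-Lipschitz functions

$$
\theta\mapsto\frac{g_{t,i}(\theta h\iota_j)}{\ell h},\qquad \theta\mapsto\frac{g_{t,i}\big(z+\theta(z'-z)/2\big)}{2\ell B}.
$$

The sums in that lemma are window networks, since every argument is affine in $a$. For bounded $a$ they give $\hat D_{t,ij}a$, $\Delta a$ and $\Delta a^2$, for each $\Delta$ in (13), with error $O(1/M)$ and size $O(M^6)$. Here $\Delta a$ is the difference of the first sums for $\phi(\cdot+1)$ and $\phi$.

Composing two of these networks gives $\Delta^2a$ and $\Delta^2a^2$. Averaging over $\Delta$ gives $\nu a$ and $\nu a^2$, still with error $O(1/M)$. Since a mixing gate computes $a+\gamma(a'-a)$, assertion i follows.

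For assertion ii, put $a_0=(a-a')/2$. Use the classical polynomial iteration for the absolute value, slowed by the factor $\nu$:

$$
\alpha_0=0,\qquad \alpha_{j+1}=\alpha_j+\tfrac\nu2\big(a_0^2-\alpha_j^2\big).
$$

The identity $|a_0|-\alpha_{j+1}=(|a_0|-\alpha_j)\big(1-\frac\nu2(|a_0|+\alpha_j)\big)$ gives $0\le\alpha_j\le|a_0|$. For $\nu>0$ and $j\ge1$ it also gives

$$
|a_0|-\alpha_j\le|a_0|\big(1-\nu|a_0|/2\big)^j\le\frac2{\nu j}.
$$

Take $J=\lceil3/(\nu_0\tau)\rceil$ steps, each computed with error at most $1/(3J^2)$ for arguments in $[-2,2]$. The exact step is $(1+1/J)$-Lipschitz in $\alpha_j$ on $[-1/J,2]$. By induction, the computed iterates remain in that interval, and their error after $j\le J$ steps is at most $j(1+1/J)^j/(3J^2)\le1/J$.

The exact numbers $(a+a')/2\pm\alpha_J$ lie between $a$ and $a'$, which gives the bound on the modulus. If $\nu\ge\nu_0$, the computed numbers are within $1/J+2/(\nu_0J)\le\tau$ of the maximum and the minimum. ∎

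Consider a circuit of $P$ such gates, with tolerance $\tau=h/P$ and inputs bounded by $\Lambda-1$. Every signal in it stays in $[-\Lambda,\Lambda]$, whatever the value of $\nu$. Convex combinations, maxima and minima are nonexpansive in the maximum norm. Hence the output error is at most $h$ if all the gates are mixing gates, or if $\nu\ge\nu_0$.

**Theorem 1.** Fix $T$ and $R$. For every $\eta\in(0,1]$ there is a window network of size polynomial in $1/\eta$ such that, for all $g\in\mathcal G$ and $(e,r)\in\mathcal S(g,0)$, its outputs on the input $r$ satisfy

$$
\underline\psi\le e_T\le\overline\psi,\qquad \overline\psi-\underline\psi\le\delta(g,\eta).\tag{14}
$$

*Proof.* The coordinates are treated separately, so fix $i$. The proof builds a search estimate that works when $\nu$ is not too small, builds linear estimates that work when $\nu$ is small, and then blends them. Set

$$
c_1=1+\ell+\|C\|,\quad c_2=4n\ell B^2+(n+1)\ell+nB,\quad c_3=\max(c_1+1,2c_2).
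$$

Let $h\le1/c_3$, to be chosen at the end, and put

$$
\nu_1=h^4/Q,\qquad J_1=\lceil1/(h^2\nu_1)\rceil,\qquad \nu_0=h^2/J_1.
$$

For given $g$ and $(e,r)$, call an estimate $(\underline a,\overline a)\in\mathbb R^2$ *good* if

$$
\underline a-2h\le e_{T,i}\le\overline a+2h,\qquad \overline a-\underline a\le\delta_i(g,c_3h)+2h.
$$

The good estimates form a convex set that contains $(e_{T,i},e_{T,i})$.

*a) Search estimate.* For $z\in\mathcal Z^{T+1}$ with $\|z_0\|\le R$, let $V(z)$ be the largest of $0$ and all entries of

$$
|z_{t+1}-g_t(z_t)|-\overline w-c_1h\mathbf 1,\qquad |r_t-Cz_t|-\overline v-c_1h\mathbf 1\qquad(t<T).
$$

Consider

$$
\underline a=\min_z\{z_{T,i}+2BV(z)/h\},\qquad \overline a=\max_z\{z_{T,i}-2BV(z)/h\}.\tag{15}
$$

Rounding $e$ toward zero gives a grid path within $h$ of $e$ that has $V=0$. Thus $\underline a-h\le e_{T,i}\le\overline a+h$. Comparison with this path shows that the optimizers in (15) have $V\le h$, since all final coordinates lie in $[-B,B]$. Both optimizers, together with $r$, therefore lie in $\mathcal S(g,(c_1+1)h)$. It follows that $\overline a-\underline a\le\delta_i(g,c_3h)$.

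The expressions (15) are nested maxima and minima of polynomially many affine functions of $r$ and the $g_t(z_t)$. Each of these has modulus $O(1/h)$. Evaluate (15) with max and min gates, and call the result $\psi^{\rm s}$. It is always $O(1/h)$, and it is good if $\nu\ge\nu_0$.

*b) Linear estimates.* For $D\in\mathcal D$, the set $\mathcal S(D,c_2h)$ is a symmetric polytope. It contains $(0,r')$ whenever $\|r'\|\le h$. Lemma 2, applied to its projection on the coordinates $(e_{T,i},r)$, gives $L_D$ and $\beta_D\le B$. Symmetry gives $2\beta_D\le\delta_i(D,c_2h)$. The estimate

$$
\psi^D=(L_Dr-\beta_D,\ L_Dr+\beta_D)
$$

is affine in $r$, does not involve $g$, and is $O(1/h)$.

Suppose that $\nu\le\nu_1$ and that every entry of $D-\hat D$ has modulus at most $h$. Then each number in (13) has modulus at most $h^2$. Subtracting $\Delta_{t,l}(z,h\iota_j)$ from $\Delta_{t,l}(z+h\iota_j,0)$ for every component $l$ gives

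$$
\|g_t(z+h\iota_j)-g_t(z)-g_t(h\iota_j)\|\le4\ell Bh^2
$$

on each edge of the grid. Every grid point is joined to the origin by at most $nB/h$ edges. Hence $\|g_t(z)-\hat D_tz\|\le4n\ell B^2h$ on $\mathcal Z$. Leaving the grid adds at most $(n+1)\ell h$, and replacing $\hat D$ by $D$ adds at most $nBh$. So $\|g_t(z)-D_tz\|\le c_2h$ on $[-B,B]^n$, and

$$
\mathcal S(g,0)\subseteq\mathcal S(D,c_2h)\subseteq\mathcal S(g,2c_2h).
$$

These inclusions show that $\psi^D$ is good.

*c) Blending.* Let $M_1=\lceil h^{-4}\rceil$. Let $\mathbf D\in\mathcal D$ be random with independent entries $-\ell+2\ell X/M_1$. Each $X$ is binomial with $M_1$ trials, and its success probability is the weight of the corresponding entry of $\hat D$. Then $\mathbf D$ has mean $\hat D$, and each entry has variance at most $\ell^2h^4$. By Chebyshev's inequality, the probability that some entry deviates by more than $h$ is $O(h^2)$.

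The expectation $\psi^{\rm l}=\mathbb E\,\psi^{\mathbf D}$ is a Bernstein polynomial in the weights. De Casteljau's algorithm computes it from the $(M_1+1)^{Tn^2}$ estimates $\psi^D$. It eliminates one weight $\gamma$ at a time, by replacing each list $(a_j)_j$ with $((1-\gamma)a_j+\gamma a_{j+1})_j$, $M_1$ times in succession. This takes polynomially many mixing gates.

Starting from $\psi^{\rm l}$, apply the mixing step $a\mapsto(1-\nu)a+\nu\psi^{\rm s}$ a further $J_1$ times. Up to an error of $h$, the result is

$$
\chi\psi^{\rm l}+(1-\chi)\psi^{\rm s},\qquad \chi=(1-\nu)^{J_1}.\tag{16}
$$

If $\nu>\nu_1$, then $\chi\le1/(J_1\nu)\le h^2$. If $\nu<\nu_0$, then $1-\chi\le J_1\nu\le h^2$. So in every case (16) is a convex combination of estimates of modulus $O(1/h)$, in which those that are not good have total coefficient $O(h^2)$. Replacing them by $(e_{T,i},e_{T,i})$ changes (16) by $O(h)$. The computed estimate is therefore within $c_4h$ of a good one, for a constant $c_4$ independent of $h$.

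Move each endpoint outward by $(c_4+2)h$. The resulting interval contains $e_{T,i}$. By (12), its width is at most

$$
\delta_i(g,c_3h)+(4c_4+6)h\le\delta_i\big(g,(c_3+2c_4+3)h\big).
$$

The choice $h=\eta/(c_3+2c_4+3)$ gives (14). No coefficient of the network depends on $g$. ∎

The only optimization problems in this synthesis are the linear programs for $L_D$ and $\beta_D$, which are always solvable.

## V. Interval Observer Synthesis

The main result solves Problem 1.

**Theorem 2.** Fix $A,C,\ell,\overline w,\overline v$ as in Assumptions 1 and 2. Let $c\ge1$, $0<\lambda<\mu<1$ and $\epsilon\in(0,1]$, and let $T$ be an integer with $5nc(\lambda/\mu)^T\le1$. Form the IO (7), (10) from the network of Theorem 1 with

$$
R=5nc\,\mu^{-T},\qquad \eta=\frac{\epsilon\omega}{4\big(1+(1+\ell)\|C^\dagger\|\big)}.
$$

Its gains do not depend on $p$, $\sigma$ or $\mathcal U$. For every $p$ satisfying Assumption 1, the following hold.

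i. If $\underline x[0]\le x[0]\le\overline x[0]$, then $\underline x[k]\le x[k]\le\overline x[k]$ for all $k$.

ii. If the NDT is $(c,\lambda)$-detectable, then (2) holds with rate $\mu$ and a constant $\kappa$ independent of $p$.

iii. If the NDT is $(c,\lambda)$-detectable and $T\ge T_0$, then
$$
b^\star(\sigma)\le b(\sigma)\le b^\star\big((1+\epsilon)\sigma\big).
$$
For $\mathcal U=\mathbb R^n$, the threshold $T_0$ depends only on $n,c,\lambda,\mu,\omega,\epsilon$. For other $\mathcal U$, it may also depend on the NDT and on $\sigma$.

*Proof.* Positivity is proved first. The width is then bounded in terms of pairs, and the last two assertions follow from that bound.

*a) Positivity.* The first $T$ intervals enclose the state by (7). Suppose that the interval at time $k$ does. The case $s=0$ was treated in §III-A, so let $s>0$ and $e_t=(x[k+t]-\xi_t)/s$. By (8) and (9),

$$
\|e_0\|\le R,\qquad e_{t+1}-g_t(e_t)=w[k+t]/s,\qquad r_t-Ce_t=v[k+t]/s.
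$$

Since $s\ge\sigma$, one has $(e,r)\in\mathcal S(g,0)$. Theorem 1 shows that the interval at time $k+T$ encloses the state, and that $W[k+T]\le s\,\delta(g,\eta)$. Induction proves assertion i.

*b) Width bound.* Take any $(z,r')\in\mathcal S(g,\eta)$. Write $r_t'-Cz_t=v_t+v_t^\circ$ with $|v_t|\le\overline v$ and $\|v_t^\circ\|\le\eta$. Put $\tilde z_t=z_t+C^\dagger v_t^\circ$ for $t<T$, and $\tilde z_T=z_T$. The choice of $\eta$ gives

$$
\|\tilde z_0\|\le R+\tfrac14,\qquad |\tilde z_{t+1}-g_t(\tilde z_t)|\le(1+\tfrac\epsilon4)\overline w,\qquad |r_t'-C\tilde z_t|\le\overline v.
$$

Thus $\xi_t+s\tilde z_t$ solves (1) at level $(1+\epsilon/4)s$, with input $u[k+t]$ and output $C\xi_t+sr_t'$. Two paths with the same $r'$ give a pair. Consequently

$$
W[k+T]\le d\big(T,\ 3Rs[k],\ (1+\tfrac\epsilon4)s[k]\big).\tag{17}
$$

This also holds when $s[k]=0$.

*c) Stability.* Since $R\lambda^T\le1$, (4) and (17) give $\|W[k+T]\|\le5c\,s[k]$. By (8) and the choice of $R$,

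$$
s[k+T]\le\sigma+\mu^Ts[k].
$$

Iteration yields

$$
s[k]\le\mu^{k-T}\max_{t<T}s[t]+\frac\sigma{1-\mu^T}.\tag{18}
$$

By (7), the maximum is at most a constant, independent of $p$, times $\|W[0]\|+\sigma$. Since $\|W[k]\|\le Rs[k]$, assertion ii follows.

*d) Tightness.* The lower bound is (3). For $\sigma=0$, assertion ii gives $b(0)=0$, so let $\sigma>0$. For any fixed integer $J\ge1$, all sufficiently large $T$ satisfy

$$
T\ge J,\qquad R\lambda^{T-J}\le1,\qquad \mu^T\le\epsilon/6.\tag{19}
$$

Assume (19). By (18), $s[k]\le(1+\epsilon/4)\sigma$ for all large $k$, uniformly over bounded initial widths. With $\sigma'=(1+2\epsilon/3)\sigma$, (17) then gives

$$
b(\sigma)\le d(T,4R\sigma,\sigma').\tag{20}
$$

Consider any pair counted on the right of (20). By (4) and (19),

$$
\|x[t]-x'[t]\|\le6c\sigma\qquad(T-J\le t\le T).\tag{21}
$$

First let $\mathcal U=\mathbb R^n$, and take $J=\lceil36c/(\omega\epsilon)\rceil^n$. The cube in (21) splits into $J$ cubes of side at most $\omega\epsilon\sigma/3$. So at two times $t_1<t_2$ in (21), the values of $x-x'$ differ by at most $\omega\epsilon\sigma/3$.

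At time $t_2-1$, add $x[t_1]-x[t_2]$ to the common input. Also add $(x-x')[t_2]-(x-x')[t_1]$ to the disturbance of $x'$. Both solutions then return exactly to their states at time $t_1$, and the level is at most $(1+\epsilon)\sigma$. Run this loop any number of times, and then follow the original pair from $t_1$ to $T$. This gives arbitrarily long $(1+\epsilon)\sigma$-pairs with initial distance at most $6c\sigma$ and final difference $x[T]-x'[T]$. That difference is therefore at most $b^\star((1+\epsilon)\sigma)$, and (20) gives assertion iii.

For general $\mathcal U$, (20) and (21) give

$$
b(\sigma)\le d(J,6c\sigma,\sigma')\le d\big(J,6c\sigma,(1+\epsilon)\sigma\big)-\tfrac23\epsilon\sigma\overline w.
$$

The second inequality comes from using the additional disturbance at the last step. By (4), $b^\star((1+\epsilon)\sigma)$ is finite. By its definition and $\overline w>0$, it bounds the right-hand side for large $J$. Fix such a $J$ and take $T_0$ from (19). ∎

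Combining Theorem 2 with the necessity of (4) gives the converse theorem.

**Corollary 1.** Under Assumptions 1 and 2, the NDT has a stable estimator if and only if it is exponentially detectable, and if and only if it has a stable constant-gain IO. The infimum of the attainable rates $\mu$ is the same for constant-gain IOs as for all estimators.

The synthesis in [1] starts from $A$, $C$ and Jacobian bounds alone. For that information the existence question has an exact answer.

**Corollary 2.** Let $C$ have full row rank, let Assumption 2 hold, and let $\mathcal U=\mathbb R^n$. Given $\underline D\le\overline D$, let $\mathcal P$ be the set of differentiable $p$ with $\underline D\le\partial p/\partial x\le\overline D$. The following are equivalent.

i. Each $p\in\mathcal P$ admits a stable estimator, whose structure and constants may depend on $p$.

ii. The linear systems obtained from (1) by replacing $f(x[k])$ with $(A+D[k])x[k]$, where $\underline D\le D[k]\le\overline D$, satisfy (4) with common constants.

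iii. One constant-gain IO is positive and stable, with common constants, for all $p\in\mathcal P$.

When they hold, for every $\epsilon\in(0,1]$ the IO can be chosen so that, for all $\sigma$,

$$
\sup_{p\in\mathcal P}b(\sigma)\le(1+\epsilon)\sup_{p\in\mathcal P}b^\star(\sigma).
$$

*Proof.* Assume ii, and let $x,x'$ be a $\sigma$-pair for some $p\in\mathcal P$. By the mean value theorem applied to each row, $\pm(x-x')/2$ is a $\sigma$-pair of one of the linear systems, with zero input and output. Hence all $p\in\mathcal P$ are detectable with common constants, and Theorem 2 gives iii. Clearly iii implies i.

Assume i. Let $D^1,D^2,\dots$ list a countable dense subset of $[\underline D,\overline D]$, with each member repeated infinitely often. Choose continuously differentiable functions $\phi_{il}$ whose derivatives lie in $[\underline D_{il},\overline D_{il}]$ and equal $D^j_{il}$ on $[4^j-j,4^j+j]$. Put $p_i(x)=\sum_l\phi_{il}(x_l)$. This $p$ belongs to $\mathcal P$, so it satisfies (4) for some $(c,\lambda)$. Each listed matrix is its Jacobian on arbitrarily large cubes.

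Take a pair for a linear system whose matrices $D[t]$ are on the list. Translate its states at time $t$ by the center $a_t$ of a sufficiently large cube with Jacobian $D[t]$. Add $a_{t+1}-f(a_t)$ to its input. The result is a pair for $p$ with the same differences, so (4) holds for it. Since $\overline w>0$, a $\sigma$-pair for arbitrary $D[t]$ is, for any $\sigma'>\sigma$, a $\sigma'$-pair for sufficiently close listed matrices. Letting $\sigma'\downarrow\sigma$ proves ii.

Finally, $\mathcal P$ is invariant under $p\mapsto p(\theta\,\cdot)/\theta$ for $\theta>0$. Thus $\sup_pb^\star(\theta\sigma)=\theta\sup_pb^\star(\sigma)$, and the last claim follows from Theorem 2.iii. ∎

In condition ii, both members of a pair share the sequence $D[k]$. It is therefore the detectability condition for a parameter-varying system whose parameters are *measured*. The mean-value Jacobian of (1) depends on the unknown state, but this does not obstruct the existence of an IO.

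## VI. Example: The Need for Nested Injection

Let $a>1$, $0<\alpha<1$, $\mathcal U=\mathbb R^2$, and

$$
A=\begin{bmatrix}0&1\\0&a\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad \overline D=-\underline D=\begin{bmatrix}0&\alpha\\0&0\end{bmatrix}.\tag{22}
$$

### A. An Interval Observer with Few Copies

Here $f$ depends only on $x_2$. Starting from $\zeta_0=\hat x_2[k]$, perform $N$ injections

$$
\zeta_{j+1}=y[k+1]-u_1[k]-p_1(0,\zeta_j).
$$

This map is an $\alpha$-contraction, and it moves $x_2[k]$ by at most $2\sigma$. Hence

$$
|x_2[k]-\zeta_N|\le E:=\tfrac12\alpha^NW_2[k]+\frac{2\sigma}{1-\alpha}.
$$

It follows that $x[k+2]$ lies between the endpoints

$$
f\big(f(0,\zeta_N)+u[k]\big)+u[k+1]\pm\left((aE+\sigma)\begin{bmatrix}1+\alpha\\a\end{bmatrix}+\sigma\mathbf 1\right).
$$

This is a constant-gain IO with memory 2 and $N+2$ copies. The coefficient of $W_2[k]$ in $W_2[k+2]$ is $a^2\alpha^N$, and $W_1[k]$ does not enter. The IO is therefore stable if $a^2\alpha^N<1$.

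### B. A Lower Bound on the Depth

Consider any observer

$$
\chi[k+1]=\mathcal N_p^k(\chi[k],\sigma,u[k],y[k]),\tag{23}
$$

where each $\mathcal N_p^k$ is an injection map of depth at most $H$. The state $\chi[0]$ is determined by the initial interval and $\sigma$. The bounds at time $k$ are linear in the arguments of (23). All gains are independent of $p$, but they may vary with $k$. The dimension of $\chi$ and the number of copies are unrestricted.

**Proposition 1.** Suppose that (23) is positive and satisfies (2), with common constants, for all linear $p$ in the class (22). Then

$$
a\le\left(\frac{1+\sqrt{1-\alpha^2}}\alpha\right)^H.
$$

*Proof.* Take $\sigma=0$, $u=0$, the initial interval $[-\mathbf 1,\mathbf 1]$, and $p(x)=(\theta x_2,0)$ with $|\theta|\le\alpha$. Compare the solutions from $x[0]=(0,1)$ and $x[0]=0$. The first has $x_2[k]=a^k$, $y[0]=0$, and $y[k]=(1+\theta)a^{k-1}$ for $k\ge1$. The second is zero.

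Each step of (23) is now linear, with coefficients that are polynomials of degree at most $H$ in $\theta$. The two values of $\overline x_2[k]$ thus differ by $(1+\theta)P_k(\theta)$, where $\deg P_k\le Hk$. The polynomial

$$
E_k(\theta)=a^k-(1+\theta)P_k(\theta)
$$

is the difference of the two errors $x_2[k]-\overline x_2[k]$. By positivity and (2), $|E_k|\le2\kappa$ on $[-\alpha,\alpha]$. On the other hand, $E_k(-1)=a^k$.

A polynomial of degree at most $q$ that is bounded by 1 on $[-1,1]$ has modulus at most $(|t|+\sqrt{t^2-1})^q$ at real points with $|t|\ge1$ [16]. Therefore

$$
a^k\le2\kappa\left(\frac{1+\sqrt{1-\alpha^2}}\alpha\right)^{Hk+1}.
$$

Take $k$th roots and let $k\to\infty$. ∎

For $\alpha=3/5$ and $a=4$, the bound reads $4\le3^H$, so depth one is impossible. This excludes both IOs of [1] for every choice of gains and coordinates. The nested IO of §VI-A succeeds with eight copies, since $16(3/5)^6<1$. For fixed $\alpha$, the least depth grows in proportion to $\log a$, up to constant factors, as $a\to\infty$.

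## VII. Conclusions

Under Assumptions 1 and 2, constant gains and nested copies of the nonlinearity give an exponentially ISS interval observer whenever any such estimator exists. With enough memory they also attain the optimal ultimate width, up to an arbitrarily small increase of the noise level. Proposition 1 shows that a single layer of injection is a real restriction, which no linear change of coordinates removes.

The general construction is not a practical design. The exponent in the size bound of Theorem 1 is of order $Tn^2$, the memory used for uniform tightness grows like $\epsilon^{-n}$, and the gates rely on exact evaluation of $p$ and on cancellation between large terms. The example shows that far smaller observers can exist. Finding them by convex programming remains open, as does the extension to continuous time.
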